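# Quantile Regret Using Bounded Arm Memory and Few Passes: The Exact Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the quantile regret that a stochastic bandit algorithm must incur when it stores at most $M$ arms and scans the list of arms at most $P$ times. Against the best arm, the published tight bounds have the exponent $2^P/(2^{P+1}-1)$ in the horizon $T$, which does not involve $M$. Against a small top fraction $\rho$ of the arms, we show that the exponent falls to $1/2$ as $\rho M/\ln(\rho T)$ grows. We find it exactly, for every $P$ and for any finite set of quantiles at once.

If the arms come in the same order in every pass, the answer is given by a delay integral equation, and our optimal algorithm slows down steadily within a pass. If the order may change, the answer has a closed form, which for $P\ge2$ is strictly worse unless it equals $1/2$. With a fixed order and sublinear memory, the number of stored arms necessary and sufficient for square-root regret is $\frac14\ln(\rho T)/\rho$ for one pass, about $0.0531\ln(\rho T)/\rho$ for two, and $\Theta(2^{-P}\ln(\rho T)/\rho)$ for $P$.

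## 1 Introduction

Roy Chaudhuri and Kalyanakrishnan (2019) study bandit algorithms that hold only $M$ arms at a time. Their algorithm UCB-M scans the arms logarithmically many times, always in the same order, and doubles its sampling budget after each scan. Their extension QUCB-M incurs quantile regret of about $T^{0.81}$. Both bounds have leading terms that improve with $M$, and the authors ask for a lower bound under bounded arm memory.

In this paper we ask how far any scanning algorithm can reduce quantile regret, given its arm memory and its number of scans. We first formalise the question and then list our contributions.

**Background and Problem Setup.** An instance has $K$ arms. Arm $a$ gives i.i.d. rewards in $[0,1]$ with unknown mean $\mu_a$. We write $\mu_{(k)}$ for the $k$-th largest mean and $a_t$ for the arm pulled at step $t$. The algorithm knows $K$ and $T$.

**Quantile-Regret Minimisation.** The regret against rank $k$ is
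$$R_T(k)=T\mu_{(k)}-\sum_{t=1}^T\mathbb E[\mu_{a_t}].$$
This is the quantile regret of Roy Chaudhuri and Kalyanakrishnan (2018) for the uniform distribution on the arms and any fraction in $[(k-1)/K,\,k/K)$. We write $\rho=k/K$.

**Access Model.** The arms lie on a tape of $P$ *passes*, each of which lists every arm once. A head moves forward along the tape and reveals the cells it crosses. Between pulls, at no cost, the algorithm may evict arms, advance the head, and load arms that the head crosses. Its arm memory holds at most $M$ arms, and only these can be pulled.

In the *fixed-order* model all passes are identical, as in UCB-M. In the *changing-order* model they may differ. In both, the tape is part of the instance. Our lower bounds allow the algorithm to remember its entire history. Our algorithm keeps a constant number of words per stored arm.

**Problem Definition.** We fix $P$ and let $T\to\infty$ along any sequence. The parameters $K$ and $M$ depend on $T$ and satisfy
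$$M/\ln T\to\infty,\qquad M\le T^{1-\Omega(1)},\qquad M/K\to m\in[0,1).$$
There is no upper bound on $K$. Put $N=T/M$ and $L=\ln N$. For a constant $c>0$, let $k(c)$ be the least integer $k$ with
$$(1-M/K)^k\le N^{-c}.$$
Thus a sample that contains each arm independently with probability $M/K$ misses the top $k(c)$ arms with probability about $N^{-c}$.

> **Definition (Achievable targets).** A *target* is a pair $(c,\beta)\in(0,\infty)\times[0,1]$. A finite non-empty set $\mathcal T$ of targets is *achievable* if there are algorithms, one for each $T$, such that
> $$\sup_{\text{instances}}R_T(k(c))\le MN^{\beta+o(1)}\qquad\text{for all }(c,\beta)\in\mathcal T.$$

When $m=0$, a target says that $M\sim c\ln(\rho T)/\rho$ stored arms give regret at most $\rho^{-1}(\rho T)^{\beta+o(1)}$. Having several targets models an experimenter who does not know which quantile she will be judged against.

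**Contributions.**

1. In Section 4 we characterise the achievable sets of targets in the fixed-order model. We give an algorithm, THIN-M, and a lower bound that matches it in every exponent.
2. In Section 4.3 we find the arm memory at which square-root regret becomes possible.
3. In Section 5 we characterise the achievable sets in the changing-order model. For one target the optimal exponent is
$$\tilde\beta_P(c)=\max\left\{\frac12,\ \frac{2^P-(2^{P+1}-2)c}{2^{P+1}-1}\right\}.\tag{1}$$
We prove that the fixed-order exponent is strictly smaller whenever $P\ge2$ and $\tilde\beta_P(c)>1/2$.

## 2 Related Work

Regret minimisation in constant space was studied by Liau et al. (2018), and the arm memory size became a parameter in Roy Chaudhuri and Kalyanakrishnan (2019). Later work also bounded the number of passes. Maiti et al. (2021) and Wang (2023) showed that one pass forces regret of order $T^{2/3}$ against the best arm. Agarwal et al. (2022) obtained the exponent $2^P/(2^{P+1}-1)$ for $P$ passes and $M=o(K/P^2)$, and Li et al. (2023) sharpened the dependence on $K$ and $P$. He et al. (2025) gave nearly tight bounds for all $2\le M<K$ in the changing-order model, where $M$ affects the coefficient but not the exponent. These are the results closest to ours. All of them concern the best arm, and their exponent is the limit of (1) as $c\to0$. Huang et al. (2026) study a different trade-off, between bits of memory and batches.

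Without a memory constraint, Roy Chaudhuri and Kalyanakrishnan (2018) obtain quantile regret $\tilde O(\sqrt{T/\rho})$ by keeping a random sample of about $\frac12\ln(\rho T)/\rho$ arms. Zhu and Nowak (2020), de Heide et al. (2021) and Ji et al. (2026) study the cost of not knowing the fraction of optimal arms. In our regime the quantiles differ by constant factors, so any conflict between their exponents is due to the limits on memory and passes.

We borrow three ideas. Testing one arm at a time against a stored confidence bound comes from Liau et al. (2018) and Agarwal et al. (2022). Hiding a gap of $t^{-1/2}$ at time $t$ is the basis of the lower bounds for batched and switching-constrained bandits (Perchet et al., 2016; Gao et al., 2019; Simchi-Levi and Xu, 2019). Exponential labels are a standard way to maintain nested samples (Cohen, 1997). Our contribution is to work out how the memory must be divided among the parts of the tape over time.

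## 3 Key Intuitions

We begin informally, and call step $MN^u$ *log-time* $u$. Suppose that at log-time $v$ some stretch of arms will not be read again until log-time $u$. If the top $k(c)$ arms lie in that stretch and lead by $N^{-v/2}$, the algorithm has not noticed them yet. If none of them is stored, it loses about $MN^{u-v/2}$. To meet the target $(c,\beta)$, it must therefore store a fraction $f$ of the stretch with
$$(1-f)^{k(c)}\lesssim N^{\beta-(u-v/2)}.$$
So a stretch needs more memory when its next reading is far away, and less as $v$ grows. At every moment these needs must add up to at most $M$.

**Memory Demand.** For a set of targets $\mathcal T$, define
$$\beta_0=\min_{\mathcal T}\beta,\qquad s^*=\min_{\mathcal T}(\beta+c),\qquad \sigma(s)=\max_{\mathcal T}\frac{(s-\beta)_+}{c}.$$
Let $\phi(y)=(1-(1-m)^{y_+})/m$ if $m>0$, and $\phi(y)=y_+$ if $m=0$. The *memory demand* is $\psi=\phi\circ\sigma$. It is continuous, zero up to $\beta_0$, and strictly increasing afterwards, with $\psi(s^*)=1$. Uniformly for $s\le1$,
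$$1-(1-M/K)^{\sigma(s)}=\frac MK\big(\psi(s)+o(1)\big).\tag{2}$$
The requirement above thus reads $f\gtrsim(M/K)\,\psi(u-v/2)$.

**Schedules.** A *schedule* is a non-decreasing function $V:[0,P+1]\to(-\infty,1]$ that equals $1$ on $(P,P+1]$. We think of $V(x)$ as the log-time at which the head has covered $x$ passes. Define
$$\Gamma_V(x)=\int_x^{x+1}\psi\big(V(y)-V(x)/2\big)\,dy.$$
We call $V$ *admissible* if $\Gamma_V(x)\le1$ for all $x\in[0,P]$. The earliest admissible schedule keeps the memory full at all times.

**Lemma 3.1.** *Let $\beta_0\ge1/2$. There is exactly one schedule $U$ such that*
$$\int_x^{x+1}\psi\big(U(y)-U(x)/2\big)\,dy=1\qquad\text{for all }x\in[0,P].\tag{3}$$
*It is continuous on $[0,P]$, it has $U(P)=2(1-s^*)$, and $U\le V$ for every admissible $V$.*

The proof is in Appendix A. One further constraint remains. The first pass must end by log-time $\beta_0$, because the top arms might come last.

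## 4 Algorithm and Lower Bound for a Fixed Order

These constraints turn out to be the only ones.

**Theorem 4.1.** *In the fixed-order model, $\mathcal T$ is achievable if and only if $\beta_0\ge1/2$ and the solution of (3) satisfies $U(1)\le\beta_0$.*

The theorem holds along every subsequence of horizons. Hence the minimax regret against rank $k(c)$ is $MN^{\beta+o(1)}$, where $\beta$ is the infimum of the exponents that pass this test as a single target.

In both directions we split the arms into $J$ consecutive *arm blocks*, of size $\lfloor K/J\rfloor$ or $\lceil K/J\rceil$. This splits the tape into *tape blocks* $1,\dots,PJ$, where blocks $i$ and $i+J$ hold the same arms. We append $J$ fictitious tape blocks that are never read.

### 4.1 Algorithm and Regret-Analysis

THIN-M takes constants $J$, $\varepsilon>0$ and $0\le u_1\le\dots\le u_{(P+1)J}$, with $u_i=1$ for $i>PJ$. It works in rounds $r=0,\dots,Q$, where $Q=\lceil L\rceil$. The budget per arm in round $r$ is $b_r=\lceil N^{r/Q}\rceil$. Tape block $i\le PJ$ is read in round $r_i=\lceil u_iQ\rceil$.

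Each cell, when read, receives an independent label $\xi$ with $\Pr\{\xi\ge y\}=(1-M/K)^y$ for $y\ge0$. A copy of an arm taken from tape block $i$ is *needed in round $r$* if its label satisfies
$$\xi<\sigma\Big(u_{i+J}-\frac r{2Q}-\varepsilon\Big).$$
The algorithm also keeps a threshold $\theta$, initially $0$, and a *champion*, initially the arm in the first cell. One memory slot is reserved for the champion and one for the arm being read.

> **Algorithm 1: THIN-M**
>
> For $r=0,\dots,Q$:
>
> 1. Evict the stored copies that are not needed in round $r$. Run TEST$(a,b_r)$ on each remaining copy $a$.
> 2. Take the tape blocks $i$ with $r_i=r$ in order. For each, first evict all copies from block $i-J$. Then, for each cell of block $i$ with $\xi<\sigma(1)$, load its arm $a$, run TEST$(a,b_r)$, and store the copy if it is needed in round $r$.
>
> After round $Q$, or as soon as more than $M-2$ copies would be stored, pull the champion until the horizon ends.
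>
> **TEST$(a,b)$.** Pull $a$ at most $b$ times. After the $n$-th pull, let $\hat\mu$ be the mean of these $n$ rewards and let $\delta_n=\sqrt{(\ln T)/n}$.
>
> - If $\hat\mu-\delta_n>\theta$, set $\theta=\hat\mu-\delta_n$ and make $a$ the champion.
> - If $\hat\mu+\delta_n<\theta$, end the test.

**Lemma 4.2.** *Suppose that $\beta_0\ge1/2$, $u_J\le\beta_0$, and*
$$\frac1J\sum_{j=i+1}^{i+J}\psi(u_j-u_i/2-\varepsilon)<1\qquad\text{for }1\le i\le PJ.\tag{4}$$
*Then THIN-M has $R_T(k(c))=O(ML^{5/2}N^{\beta+\varepsilon})$ for every $(c,\beta)\in\mathcal T$, uniformly over fixed-order instances. If $J=1$, the same holds in the changing-order model.*

The proof is in Appendix B.

**Proof of sufficiency in Theorem 4.1.** Put $\bar U=\max\{U,\beta_0\}$. If $U(y)\le\beta_0$, then $\psi(\bar U(y)-\bar U(x)/2)=0$. Otherwise this quantity is at most $\psi(U(y)-U(x)/2)$. Hence $\bar U$ is admissible, and $\bar U(1)=\beta_0$.

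Set $u_i=\bar U(i/J)$. For $i<j<i+J$ we have $u_j\le\bar U$ on $[j/J,(j+1)/J]$. Therefore
$$\frac1J\sum_{j=i+1}^{i+J}\psi(u_j-u_i/2)\le\Gamma_{\bar U}(i/J)+\frac{\psi(1)}J\le1+\frac{\psi(1)}J.$$
Fix $\varepsilon>0$. There is an $\eta>0$ with $\psi(s-\varepsilon)\le(1-\eta)\psi(s)$ for all $s\le1$. Indeed, the left side vanishes for $s\le\beta_0+\varepsilon$, and on $[\beta_0+\varepsilon,1]$ the ratio $\psi(s-\varepsilon)/\psi(s)$ is continuous and below $1$. So (4) holds for a large enough constant $J$. We apply Lemma 4.2 and let $\varepsilon\to0$ sufficiently slowly with $T$. ∎

### 4.2 Lower Bound

For the lower bound we let the number of blocks grow. Put
$$J=\Big\lfloor\min\big\{L,\sqrt{M/L}\big\}\Big\rfloor,\qquad \tau(t)=\log_N\max\{1,t/M\}.$$
Then $J\to\infty$, and $\tau(t)\in[0,1]$ for $0\le t\le T$. In the *null instance* every arm is Bernoulli$(1/2)$. The next lemma says that an algorithm with low regret must meet the memory demand on almost every run of this instance.

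**Lemma 4.3.** *Consider algorithms that achieve $\mathcal T$ in either model. In the changing-order model, the tape may be drawn at random independently of everything else. Then $\beta_0\ge1/2$. Further, with probability $1-o(J^{-P})$, a run on the null instance satisfies the following for every arm block $C$.*

*(a) If no arm of $C$ is pulled in steps $1,\dots,t$, then $\tau(t)\le\beta_0+o(1)$.*

*(b) Let $0\le t\le t'\le T$, and let $S$ be a set of at most $M$ arms. If no arm of $C\setminus S$ is pulled in steps $t+1,\dots,t'$, then*
$$|S\cap C|\ge\frac MJ\Big(\psi\big(\tau(t')-\tau(t)/2\big)-o(1)\Big).$$
*The $o(1)$ terms do not depend on the run, $C$, $S$, $t$ or $t'$.*

The proof is in Appendix C.

**Proof of necessity in Theorem 4.1.** Lemma 4.3 gives $\beta_0\ge1/2$. For each large $T$, fix a run that satisfies (a) and (b). Let $t_i$ be the number of pulls made before the head enters tape block $i$, and let $S_i$ be the arm memory at that moment. If the head never enters the block, put $t_i=T$ and $S_i=\emptyset$. Write $u_i=\tau(t_i)$. By (a), $u_J\le\beta_0+o(1)$.

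Fix $i\le PJ$. The tape blocks $j=i+1,\dots,i+J-1$ hold disjoint sets of arms. An arm of block $j$ that is outside $S_i$ cannot be pulled in steps $t_i+1,\dots,t_j$. Summing (b) over $j$ and using $|S_i|\le M$, we obtain
$$\frac1J\sum_{j=i+1}^{i+J-1}\psi(u_j-u_i/2)\le1+o(1).\tag{5}$$

Define a schedule by $V_T(0)=u_1$ and $V_T(x)=u_{\lceil xJ\rceil}$ for $x>0$. For $x\in[0,P]$, take $i=\max\{1,\lceil xJ\rceil\}$. The sum in (5) accounts for the integral $\Gamma_{V_T}(x)$ except on a set of length $1/J$. Hence $\Gamma_{V_T}(x)\le1+\psi(1)/J+o(1)$.

By Helly's selection theorem, a uniformly bounded sequence of non-decreasing functions has a subsequence that converges at every point. Let $V$ be such a limit of the $V_T$. By dominated convergence $V$ is admissible, and $V(1)\le\beta_0$. Lemma 3.1 now gives $U(1)\le V(1)\le\beta_0$. ∎

### 4.3 Arm Memory for Square-Root Regret

For the single target $(c,1/2)$, substitute $U(x)=1-c\,w(P-x)$. Equation (3) becomes
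$$w=0\ \text{ on }[-1,0),\qquad\int_{z-1}^z\phi\big(w(z)/2-w(y)\big)\,dy=1\quad(z\ge0).\tag{6}$$
By Lemma 3.1, applied for every $P$, this has a unique non-decreasing solution on $[-1,\infty)$. The solution depends only on $m$.

**Corollary 4.4.** *In the fixed-order model, $(c,1/2)$ is achievable if and only if $c\ge c_P$, where $c_P=1/(2w(P-1))$. We have $c_1=1/4$, and for all $P$ and $m$,*
$$\tfrac1{144}\,2^{-(P-1)/(1-m)}\le c_P\le\tfrac12\,2^{-(P-1)/(1-m)}.$$
*If $m=0$, then $c_2=1/(4h)\approx0.0531$, where $h\approx4.710$ is the root in $[4,8]$ of*
$$2h-6\ln(h/4)-2\ln^2(h/4)=7+2\ln2.$$

The first assertion restates Theorem 4.1. The others are proved in Appendix D.

## 5 Algorithm and Lower Bound for a Changing Order

### 5.1 Quantile-Regret Analysis

When the order may change, the algorithm does not know which arms will return soon. It must therefore treat all of them alike.

**Theorem 5.1.** *In the changing-order model, $\mathcal T$ is achievable if and only if $\beta_0\ge1/2$ and*
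$$2^{-P}\beta_0+(2-2^{1-P})\,s^*\ge1.\tag{7}$$

**Proof.** For sufficiency, run THIN-M with $J=1$, $u_1=\beta_0$ and $u_{p+1}=\min\{1,u_p/2+s^*\}$. This sequence is non-decreasing because $s^*>1/2$, and (7) gives $u_{P+1}=1$. Condition (4) holds because $\psi(s^*-\varepsilon)<1$. We apply Lemma 4.2 and let $\varepsilon\to0$ slowly.

For necessity, take $J$ as in Section 4.2. In each pass, present the arm blocks in an independent uniformly random order. Let $D_p$ be the last block of pass $p$. Let $t_p$ be the number of pulls made before the head enters it, and let $S_p$ be the arm memory at that moment. If the head never enters it, put $t_p=T$ and $S_p=\emptyset$. Also put $t_{P+1}=T$.

Among the arm blocks other than $D_p$, let $D'_p$ be one with the fewest arms in $S_p$, with ties broken by index. Then $|S_p\cap D'_p|\le M/(J-1)$. The block $D'_p$ is determined by the rewards, the algorithm's coins, and the first $p$ passes of the tape. So with probability $J^{1-P}$ we have $D_{p+1}=D'_p$ for all $p<P$. For large $T$, some null run has this property together with (a) and (b) of Lemma 4.3.

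In that run, for each $p\le P$, no arm of $D'_p\setminus S_p$ is pulled in steps $t_p+1,\dots,t_{p+1}$. Part (b) gives $\psi(\tau(t_{p+1})-\tau(t_p)/2)\le1+o(1)$, and hence
$$\tau(t_{p+1})\le\tau(t_p)/2+s^*+o(1).$$
Part (a) gives $\tau(t_1)\le\beta_0+o(1)$, while $\tau(t_{P+1})=1$. Iterating the inequality yields (7). The condition $\beta_0\ge1/2$ is part of Lemma 4.3. ∎

For one target, solving (7) gives (1).

### 5.2 Comparison

For $P=1$ the two models coincide, and (7) requires $\beta+c\ge1-\beta_0/2$ for every target. An algorithm tuned to one quantile attains the exponent $\max\{\frac12,\frac23(1-c)\}$. If it must also have square-root regret against some other quantile, it can do no better than $\frac34-c$, which is strictly worse for $c<1/4$.

For $P\ge2$, consider a schedule that is constant on each pass, as the budgets of UCB-M are. Its admissibility at $x=1,\dots,P$, together with $V(1)\le\beta_0$, already forces (7). In a fixed order, such schedules lose a power of $T$.

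**Corollary 5.2.** *Let $P\ge2$ and $\tilde\beta_P(c)>1/2$. In the fixed-order model, $(c,\beta)$ is achievable for some $\beta<\tilde\beta_P(c)$.*

**Proof.** Write $U_\beta$ for the solution of (3) with the target $(c,\beta)$. Put $\tilde\beta=\tilde\beta_P(c)$, $U=U_{\tilde\beta}$ and $s^*=\tilde\beta+c$.

For $1\le p<P$, equation (3) and monotonicity give $U(p+1)\ge U(p)/2+s^*$. Equality would make the continuous function $U$ constant on $[p,p+1]$, with the impossible value $2s^*>1$. So all these inequalities are strict. Since $1=U(P)/2+s^*$, and (7) is an equality at $\tilde\beta$, we get $U(1)<\tilde\beta$.

A schedule that is admissible for one value of $\beta$ is admissible for every larger value. So, as $\beta\uparrow\tilde\beta$, the functions $U_\beta$ decrease and remain above $U$. Their limit solves (3) for $\tilde\beta$, and hence equals $U$. Thus $U_\beta(1)\le\beta$ for some $\beta\in[1/2,\tilde\beta)$. ∎

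*Table 1. The least limit of $\rho M/\ln(\rho T)$ that permits regret $\sqrt{T/\rho}\cdot T^{o(1)}$, when $M=o(K)$.*

| Passes | Fixed order | Changing order |
|---|---|---|
| $1$ | $1/4$ | $1/4$ |
| $2$ | $\approx0.0531$ | $1/12\approx0.0833$ |
| $P$ | $1/(2w(P-1))=\Theta(2^{-P})$ | $1/(4(2^P-1))$ |

The last column does not depend on $m$. When $m>0$, Corollary 4.4 shows that the ratio of the two thresholds grows exponentially with $P$.

## 6 Conclusion

We have determined which quantile-regret exponents can be attained together with $M$ stored arms and $P$ passes. Arm memory changes the exponent at the scale $\ln(\rho T)/\rho$, and each further pass roughly halves the memory needed for square-root regret, or does better still when $m>0$ and the order is fixed. In a fixed order, the best rate requires a schedule that varies within a pass.

Our bounds match up to a factor $T^{o(1)}$. They assume a known horizon, a constant number of passes, and a quantile fraction tending to zero. The lower bounds do not apply to algorithms with unlimited access to the arms. The exact multi-pass exponent at a constant quantile fraction remains to be found.

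## Appendix A. Proofs from Section 3

**Proof of Lemma 3.1.** For a schedule $V$ and $x\in[0,P]$, consider
$$\int_x^{x+1}\psi\big(V(y)-h/2\big)\,dy.$$
This is jointly continuous in $(x,h)$ and non-decreasing in $x$. As a function of $h$, it exceeds $1$ for very negative $h$, vanishes for large $h$, and is strictly decreasing where it is positive. Let $\Phi V(x)$ be the unique $h$ at which it equals $1$, and put $\Phi V=1$ on $(P,P+1]$.

The function $\Phi V$ is continuous and non-decreasing on $[0,P]$, and the map $\Phi$ preserves order. On $[0,P]$ we have $\Phi V\le\Phi\mathbf 1=2(1-s^*)<1$, so $\Phi V$ is a schedule. A schedule $V$ is admissible exactly when $\Phi V\le V$.

**Step 1: Existence.** The iterates $\Phi^n\mathbf 1$ form a decreasing sequence of admissible schedules. Choose $\delta\in(0,1)$ and $s_0$ with $(1-\delta)\psi(s_0)>1$. Every admissible $V$ satisfies $V(x+\delta)-V(x)/2\le s_0$ for $x\in[0,P]$. That is,
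$$V(x)\ge2V(x+\delta)-2s_0.$$
Applying this at most $P/\delta+1$ times bounds all admissible schedules from below by one constant. Hence the iterates converge to a schedule $U$, which satisfies (3) by dominated convergence.

**Step 2: Comparison and uniqueness.** Let $U$ be any schedule satisfying (3). Then $U=\Phi U$, so $U$ is continuous on $[0,P]$ and $U(P)=2(1-s^*)<1$. By uniform continuity there is an $\eta\in(0,1)$ such that, whenever $0\le x\le y\le\min\{P,x+\eta\}$,
$$U(y)-U(x)/2\le U(y)-U(x)+U(P)/2\le1/2.$$
For such $x$ and $y$, the integrand of (3) vanishes.

Let $V$ be admissible, and suppose that $U\le V$ on $(x_0,P+1]$ for some $x_0\le P$. This holds for $x_0=P$. For $x\ge0$ in $(x_0-\eta,x_0]$,
$$1=\int_{x_0}^{x+1}\psi\big(U(y)-U(x)/2\big)\,dy\le\int_x^{x+1}\psi\big(V(y)-U(x)/2\big)\,dy.$$
Hence $U(x)\le\Phi V(x)\le V(x)$. Finitely many such steps give $U\le V$ everywhere. Every solution of (3) is admissible, so the solution is unique. ∎

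## Appendix B. Proofs from Section 4.1

**Proof of Lemma 4.2.** Fix a target $(c,\beta)$. Let $G$ be a set of $k(c)$ best arms and put $\nu=\mu_{(k(c))}$. The *cost* of a pull of $a$ is $(\nu-\mu_a)_+$.

We analyse an ideal run that ignores the horizon and the memory limit, completes all rounds, and then pulls the champion $T$ times. Unless the memory overflows, the real run is a prefix of the ideal one, and so costs no more. The list of tests in the ideal run depends only on the labels.

**Step 1: A good event.** Suppose that the last tape block entered is $i$. Then the current round satisfies $r/Q\ge u_i$. So each stored copy comes from a block $j-J$ with $i<j\le i+J$, and has a label below $\sigma(u_j-u_i/2-\varepsilon)$.

The number of such cells is a sum of independent indicators. By (2) and (4), its mean is at most $(1-\Omega(1))M$. By the Chernoff bound, it exceeds $M-2$ with probability $e^{-\Omega(M)}=o(1/T)$. There are only $PJ$ values of $i$. In the same way, only $O(M)$ cells have $\xi<\sigma(1)$, except with probability $o(1/T)$.

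Given such labels, each round has $O(M)$ tests, and the budgets of all tests sum to $O(M)\sum_rb_r=O(T)$. By Hoeffding's inequality, each bound $|\hat\mu-\mu_a|\le\delta_n$ fails with probability at most $2/T^2$. Let $\mathcal E$ be the event that the labels are as described and that all these bounds hold. Its complement has probability $O(1/T)$ and contributes $O(1)$ to the regret.

**Step 2: One test.** On $\mathcal E$ we have three facts.

1. The champion's mean is always at least $\theta$.
2. After TEST$(a,b)$, we have $\theta\ge\mu_a-2\delta_b$. This is clear if all $b$ pulls are made. If the test ends early, then $\theta>\hat\mu+\delta_n\ge\mu_a$.
3. If $D=(\nu-\theta)_+$ at the start of TEST$(a,b)$, the test costs at most $1+bD+2\sqrt{b\ln T}$. Indeed, a test with $n+1\ge2$ pulls did not end after pull $n$. Hence $\mu_a+2\delta_n\ge\nu-D$, and the first $n$ pulls cost at most $nD+2\sqrt{n\ln T}$.

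**Step 3: Missing the good arms.** For $0\le q\le r\le Q$, let $F_{q,r}$ be the event that no arm of $G$ is tested in rounds $q,\dots,r$. Put $s=r/Q-q/(2Q)-\varepsilon$. We claim that
$$\Pr\{F_{q,r}\}\le N^{\beta-s}.\tag{8}$$
We may assume $s>\beta$. Then $r>u_JQ$, so the first pass is complete by the end of round $r$.

For $a\in G$, let $i\le PJ$ be the last tape block that contains $a$ and has $r_i\le r$. Block $i+J$ is either fictitious or read after round $r$, so $u_{i+J}\ge r/Q$. Suppose that the label of $a$ in block $i$ is below $\sigma(s)$. Then $a$ is tested in round $r_i$. If $r_i<q$, its copy is needed in every round up to $q$, and so it is also tested in round $q$. In either case $F_{q,r}$ fails.

These labels are independent over $a\in G$. Therefore
$$\Pr\{F_{q,r}\}\le(1-M/K)^{k(c)\sigma(s)}\le N^{-c\sigma(s)}\le N^{\beta-s}.$$

**Step 4: Summing the costs.** Let $D_r=(\nu-\theta)_+$ at the end of round $r$. Apply fact 2 to the last round, up to $r$, in which an arm of $G$ was tested. If there is no such round, use $D_r\le1$. Since $N^{1/Q}\le e$, on $\mathcal E$ we get
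$$D_r\le O(\sqrt{\ln T})\Big(N^{-r/(2Q)}+\sum_{q=0}^r\mathbf 1\{F_{q,r}\}\,N^{-q/(2Q)}\Big).$$
Using (8), $\beta\ge1/2$ and $\ln T=O(L)$, we obtain
$$\mathbb E[D_r\mathbf 1_{\mathcal E}]=O\big(L^{3/2}N^{\beta+\varepsilon-r/Q}\big).$$

Round $0$ costs $O(M)$. By fact 3, the expected cost on $\mathcal E$ of round $r\ge1$ is at most
$$O(M)\Big(1+b_r\,\mathbb E[D_{r-1}\mathbf 1_{\mathcal E}]+\sqrt{b_rL}\Big)=O\big(ML^{3/2}N^{\beta+\varepsilon}\big).$$
By fact 1, the final pulls cost at most $T\,\mathbb E[D_Q\mathbf 1_{\mathcal E}]$, which obeys the same bound. Summing over the $O(L)$ rounds proves the regret bound.

The only property of the tape that we used is that blocks $i$ and $i+J$ hold the same set of arms. For $J=1$ this is true in any order. ∎

## Appendix C. Proofs from Section 4.2

**Proof of Lemma 4.3.** For each target, $k=k(c)$ satisfies
$$k\ln\frac K{K-M}=cL+O(1),\qquad \frac kK=O\Big(\frac LM\Big).\tag{9}$$
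By the choice of $J$, every arm block has $|C|\sim K/J$ and $k=o(|C|)$.

**Step 1: Regret as an average over null runs.** For a $k$-subset $G$ of $C$ and $\Delta\le1/4$, consider the Bernoulli instance with mean $1/2+\Delta$ on $G$ and $1/2$ elsewhere. Let $e_i=\pm1$ according as the reward at step $i$ is $1$ or $0$. The likelihood ratio against the null instance after $t$ pulls is
$$\Lambda_G(t)=\prod_{i\le t:\ a_i\in G}(1+2\Delta e_i).$$
On a null run, define
$$X=\Delta\sum_{t=1}^T\ \operatorname*{avg}_{G\subseteq C,\ |G|=k}\ \mathbf 1\{a_t\notin G\}\,\Lambda_G(t-1).$$
This is non-negative. Its expectation is the average of $R_T(k)$ over these instances, which is at most $MN^{\beta+o(1)}$.

For $u\in[0,1]$, let $\Delta_u$ be the largest power of two not exceeding $L^{-3}N^{-u/2}$. There are $O(L^2)$ choices of a target, a block and a value $\Delta=\Delta_u$. We apply Markov's inequality with the factor $L^{P+3}=N^{o(1)}$. Except with probability $O(L^{-P-1})$, all these choices satisfy
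$$X\le MN^{\beta+o(1)}.\tag{10}$$

Let $n_a(t)$ be the number of pulls of $a$ up to step $t$, and let $Z_a(t)$ be the sum of their signs $e_i$. Put $\lambda=6\ln T$. Except with probability $O(1/T)$, for all $a$, $C$ and $t$,
$$|Z_a(t)|\le\sqrt{\lambda n_a(t)},\qquad\Big|\sum_{a\in C}Z_a(t)\Big|\le\sqrt{\lambda t}.\tag{11}$$
For the first bound, number the arms in order of first pull and apply Hoeffding's inequality to at most $T^2$ pairs of an arm and a sample size. For the second, apply Azuma's inequality to $JT$ pairs $(C,t)$. Each failure probability is at most $2T^{-3}$.

Since $J\le L$, (10) and (11) hold together with probability $1-o(J^{-P})$. We fix such a run. The rest of the proof is deterministic.

**Step 2: Discarded arms remain plausible.** Put $\gamma=\frac12(1-m)^{\sigma(1)}$. Let $|S|\le M$, $|C\setminus S|\ge\gamma|C|$, $t\le MN^u$ and $\Delta=\Delta_u$. We claim that, for large $T$,
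$$\operatorname*{avg}_{G\subseteq C\setminus S,\ |G|=k}\Lambda_G(t)\ge\frac12.\tag{12}$$
An arm of $C\setminus S$ lies in a uniformly chosen $G$ with probability $g=k/|C\setminus S|$, and $g=O(L^2/M)$ by (9). By (11) and the Cauchy–Schwarz inequality,
$$\Big|\sum_{a\in C\setminus S}Z_a(t)\Big|\le\sqrt{\lambda t}+\sum_{a\in S\cap C}\sqrt{\lambda n_a(t)}\le2\sqrt{\lambda Mt}.$$
Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\operatorname*{avg}_G\ \ln\Lambda_G(t)\ge-g\big(4\Delta\sqrt{\lambda Mt}+4\Delta^2t\big)\ge-4gM\big(\sqrt\lambda\,L^{-3}+L^{-6}\big)=-o(1).$$
Jensen's inequality gives (12).

**Step 3: The bound $\beta_0\ge1/2$, and part (a).** At each step $t$, apply (12) to $\Lambda_G(t-1)$ with $u=1$ and $S=\{a_t\}$. At least half of the $k$-subsets of $C$ avoid $a_t$. Hence $X\ge T\Delta_1/4=MN^{1/2-o(1)}$, and (10) gives $\beta\ge1/2$ for every target.

If no arm of $C$ is pulled in the first $t$ steps, the likelihood ratios equal $1$ up to then. With $\Delta=\Delta_0$ we get $X\ge t\Delta_0\ge tL^{-3}/2$. Now (10), for a target with $\beta=\beta_0$, gives (a).

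**Step 4: Part (b).** Write $s=\tau(t')-\tau(t)/2\le1$, $n=|C|$ and $h=|S\cap C|$. We first dispose of three cases.

- If $\sigma(s)=0$, there is nothing to prove.
- If $t'\le2\max\{t,M\}$, then $\tau(t')\le\tau(t)+o(1)$. Hence $s\le1/2+o(1)$ and $\psi(s)=o(1)$.
- If $|C\setminus S|<\gamma n$, then for large $T$ we have $h>(1-\gamma)n\ge\big(1-(1-M/K)^{\sigma(1)}\big)n$. The claim follows from (2).

Otherwise, choose a target with $\sigma(s)=(s-\beta)/c$, and take $\Delta=\Delta_{\tau(t)}$. The fraction of the $k$-subsets of $C$ that avoid $S$ is
$$\pi=\prod_{i=0}^{k-1}\Big(1-\frac h{n-i}\Big)\ge\Big(1-\frac h{n-k}\Big)^k.$$
The base on the right is positive because $n-h\ge\gamma n>k$.

If $G$ avoids $S$, then no arm of $G$ is pulled in steps $t+1,\dots,t'$, so $\Lambda_G$ stays equal to $\Lambda_G(t)$. By (12) and $t'-t\ge t'/2$,
$$X\ge\Delta(t'-t)\,\pi/2\ge MN^{s}L^{-3}\pi/8.$$
Comparing with (10) gives $\pi\le N^{-(s-\beta)+o(1)}$. Taking $k$-th roots and using (9), we obtain
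$$1-\frac h{n-k}\le(1-M/K)^{\sigma(s)-o(1)}.$$
The $o(1)$ in the exponent changes the right side by $o(M/K)$. So (2) gives
$$h\ge(n-k)\,\frac MK\big(\psi(s)-o(1)\big).$$
Since $n-k\sim K/J$, this proves (b). ∎

## Appendix D. Proofs from Section 4.3

**Proof of Corollary 4.4.** At $z=0$, equation (6) reads $\phi(w(0)/2)=1$. So $w(0)=2$ and $c_1=1/4$. Put $P'=(P-1)/(1-m)$.

**Step 1: A lower bound on $w$.** Let $z\ge0$, and suppose that $w(z)\le2w(z-1+m)$. Then the integrand of (6) vanishes outside an interval of length $m$. The integral is $0$ if $m=0$, and is below $1$ otherwise because $\phi<1/m$. This contradicts (6), so $w(z)>2w(z-1+m)$. It follows that
$$w(P-1)\ge2^{\lfloor P'\rfloor}w(0)\ge2^{P'}.$$

**Step 2: An upper bound on $w$.** For $\delta\in(0,1)$ we have
$$\big(m+(1-m)\delta\big)\,\phi(1/\delta)\ge1.$$
This is an equality if $m=0$. Otherwise it follows from Bernoulli's inequality, $(1-m)^{-1/\delta}\ge1+\frac m{(1-m)\delta}$. Restricting the integral in (6) to its initial part of length $m+(1-m)\delta$, we get
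$$w(z)\le2w\big(z-(1-m)(1-\delta)\big)+2/\delta.$$
Take $\delta_p=1/(p(p+1))$, $z_0=0$ and $z_p=z_{p-1}+(1-m)(1-\delta_p)$. Then $z_p\ge(1-m)(p-1)$, and
$$2^{-p}w(z_p)\le2+\sum_{q\ge1}2^{1-q}q(q+1)=18.$$
Choosing $p=\lceil P'\rceil+1$ gives $w(P-1)\le72\cdot2^{P'}$. Steps 1 and 2 give the stated bounds on $c_P$.

**Step 3: Two passes with $m=0$.** Define $F(h)=\int_0^1(h-w(y))_+\,dy$, which vanishes for $h\le2$. For $z\in[0,1]$, equation (6) reads
$$(1-z)\,w(z)/2+F\big(w(z)/2\big)=1.\tag{13}$$
This determines $z$ from $w(z)$. So $w$ is strictly increasing on $[0,1]$, and $F'(w(z))=z$. Substituting in (13), we obtain
$$F'(h)=1-\frac{2\,(1-F(h/2))}h\qquad\text{for }2\le h\le w(1).$$
By Step 1, $w(1)>4$. Integrating gives $F(h)=h-2-2\ln(h/2)$ on $[2,4]$.

At $z=1$, (13) says that $F(w(1)/2)=1$. Since $F(4)=2-2\ln2<1$, we have $w(1)>8$. Integrating once more gives, on $[4,8]$,
$$F(h)=2h-6-2\ln2-6\ln(h/4)-2\ln^2(h/4).$$
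The function $F$ is strictly increasing beyond $2$, and it equals $1$ at $h\approx4.710$. Therefore $w(1)=2h$ and $c_2=1/(4h)$. ∎
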